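\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\IF}{IF}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Detection Boundaries and Power Envelopes for Resistant Inference in Instrumental Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how powerful a test in the linear instrumental variable model can be if it must keep its level for any instrument strength and any $\eps$-fraction of gross errors. The bound $\eps$ is given, the instruments are fixed in number and independent of the errors, and the only control is an intercept. Consider first power at an uncontaminated Gaussian model, with $\eps$ below a universal constant. A hypothesized coefficient can be rejected with prescribed power if and only if the multiple correlation of its residual with the instruments exceeds an explicit threshold by an amount of order $n^{-1/2}+\eps^{1/5}n^{-2/5}$. For $n^{-1/2}\ll\eps\ll1$ we find the exact limit of the power envelope. It can be attained at any chosen power without knowing the first stage. For $\eps$ of order $n^{-1/2}$ we find the envelope for instruments with finite variance and errors with finite Fisher information, with outliers also allowed under the alternative. An adaptive rank test attains it in a given direction at any chosen power. All our tests are valid in finite samples, whatever the distributions of the instruments and errors.
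\end{abstract}

\noindent{\it Keywords:} Gross-error model; Optimal transport; Power envelope; Rank test; Robust test; Weak instrument.

\section{Introduction}
Inference in the linear instrumental variable (IV) model faces two practical difficulties. The first is that instruments are often weak. This problem is well understood. The Anderson and Rubin (1949) (AR) test and the conditional likelihood ratio (CLR) test of Moreira (2003) control size for any instrument strength. Power envelopes show how much a valid test can achieve (Andrews, Moreira and Stock, 2006), also when the error density is unknown (Cattaneo, Crump and Jansson, 2012). It is also known why valid confidence sets must sometimes be unbounded (Dufour, 1997).

The second difficulty is that IV results often rest on a few observations (Young, 2022). Klooster and Zhelonkin (2024) treat both difficulties together. They adopt the gross-error model $(1-\eps)F+\eps G$, in which $F$ is the central model and $G$ is arbitrary, and they build versions of the AR and CLR tests on M-estimators with bounded influence functions. A bounded influence function limits the effect of infinitesimal contamination. It does not give a test of the nominal level when $\eps>0$, and it does not say how much power such a test can have. These authors also observe that the rank tests available for weak instruments (Andrews and Soares, 2007; Andrews and Marmer, 2008) were not built to resist outliers.

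In this article, we study optimality among \emph{all} tests that keep their level over the gross-error neighborhood. We assume that a fixed number of instruments is independent of the errors, and we obtain three results.

First, we find the detection boundary at an uncontaminated Gaussian model. Let $R$ be the multiple correlation between the hypothesized residual and the instruments. The hypothesis is compatible with the population exactly when $R$ is at most an explicit number $\rho_\eps\approx\eps$. For all $n$ and all $\eps$ below a universal constant, the excess $R-\rho_\eps$ that is necessary and sufficient for rejection is of order
\[
n^{-1/2}+\eps^{1/5}n^{-2/5}.
\]
The parametric rate is therefore lost once we guard against more than order $\sqrt n$ outliers, even if the central model is known to be Gaussian. The same boundary says how strong the first stage must be for a valid confidence set to be bounded.

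Second, for $n^{-1/2}\ll\eps\ll1$ we derive the limit of the Gaussian power envelope, including its constant. Any chosen point of it is attained by a test that knows neither the first stage nor the sign of the effect. In this range, there is no asymptotic price for two-sided testing or for having several instruments.

Third, for $\eps$ of order $n^{-1/2}$ we derive the envelope for instruments with finite variance and errors with finite Fisher information, and we allow outliers under the alternative as well. A rank test that knows neither distribution attains it in a given direction at any chosen power. When power is measured at the central model, the optimal scores solve a quadratically regularized optimal transport problem.

Several lines of earlier work are close to ours. Partial identification under contamination goes back to Horowitz and Manski (1995). The threshold $\rho_\eps$ is not new: it corresponds to the value that Rudas, Clogg and Lindsay (1994) give for their mixture index of fit at the bivariate normal distribution. Our contribution is the sampling theory at that threshold. Luo and Gao (2026) and Diakonikolas et al.\ (2026) also require validity under contamination and measure precision on clean data. They study Gaussian location with known variance, where the identified set at a clean law is a point and the rates are logarithmic. Schrab and Kim (2025) construct independence tests that are valid in finite samples under adversarial corruption. Their separation rate $n^{-1/2}+\eps$, in a kernel metric, is optimal up to a constant factor, so it locates neither the threshold nor the excess over it.

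Our third result follows the shrinking-neighborhood approach of Rieder (1978, 1994), which grew out of Huber (1965); see Shen (1995) for bounded influence in semiparametric models. Estimated rank scores go back to H\'ajek (1962). For quadratically regularized transport we refer to Blondel, Seguy and Rolet (2018). Its small-regularization rate and constant were found by Eckstein and Nutz (2024) and, on bounded domains, by Garriz-Molina, Gonz\'alez-Sanz and Mordant (2024). The parabolic profile that we use for the second result also appears in the latter paper.

The article is organized as follows. Section~\ref{sec-model} gives the model and the criterion. Section~\ref{sec-main} contains the results, and Section~\ref{sec-conc} concludes. All proofs are in the Appendix.

\section{Instrumental Variables Model}\label{sec-model}
The central model consists of a structural equation and a first stage,
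\begin{align}
y&=\beta x+u,\label{eq-struct}\\
x&=z^\top\pi+v,\label{eq-first}
\end{align}
where $z\in\mathbb R^k$ is independent of $(u,v)$ and $k$ is fixed. Intercepts are absorbed in $u$ and $v$. We observe $n$ i.i.d.\ copies of $d=(y,x,z^\top)^\top$ and test $H_0\colon\beta=\beta_0$ at level $\alpha\in(0,1/2)$. Write $e=y-\beta_0x$. Let $\phi$, $\Phi$ and $\gamma$ be the standard normal density, distribution function and law, and let $c_\alpha=\Phi^{-1}(1-\alpha)$.

The contaminated null hypothesis is
\[
\mathcal N_\eps=\{(1-\eps)F+\eps G:\ z\text{ and }e\text{ are independent under }F,\ G\text{ arbitrary}\}.
\]
It includes all smaller contamination proportions and restricts neither the first stage nor the marginal distributions. A possibly randomized test is \emph{$\eps$-valid} if it rejects with probability at most $\alpha$ under every law in $\mathcal N_\eps$. A confidence set is $\eps$-valid if it inverts such tests. The power envelope $\Pi_n(F,\eps)$ is the supremum of the power at $F$ over all $\eps$-valid tests.

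As in Hampel et al.\ (1986), we thus ask for protection over a neighborhood and for efficiency at its center. Sections~\ref{sec-boundary} and~\ref{sec-envelope} make no claim about power under contaminated alternatives. Those are covered in Sections~\ref{sec-general} and~\ref{sec-rank}.

\section{Optimal Resistant Inference}\label{sec-main}
\subsection{The Detection Boundary at the Gaussian Model}\label{sec-boundary}
Throughout, Gaussian laws are nondegenerate. For a Gaussian law $F$ of $d$, let $R=R(F)$ be the multiple correlation of $e$ with $z$. In the model (\ref{eq-struct})--(\ref{eq-first}), $R^2=(\beta-\beta_0)^2\operatorname{Var}(z^\top\pi)/\operatorname{Var}(e)$.

It is convenient to put $F$ in a normal form. Let $\kappa=R/(1+R)$ and $\theta=\sqrt{1-2\kappa}$. There are affine functions $s$ of $z$ and $t$ of $e$ such that the remaining $k-1$ coordinates of $z$, suitably chosen, are independent of $(s,t)$, and $(s,t)$ has the law $P_\kappa$ given by
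\begin{equation}\label{eq-normal}
\frac{dP_\kappa}{d(\gamma\otimes\gamma)}(s,t)=\theta\exp\{\kappa(s-t)^2/2\}.
\end{equation}
Indeed, $P_\kappa$ is a centered normal law with correlation $-R$. Define
\[
\rho_\eps=\frac{1-(1-\eps)^2}{1+(1-\eps)^2},\qquad \Delta_n=n^{-1/2}+\eps^{1/5}n^{-2/5}.
\]

\begin{proposition}[cf.\ Rudas, Clogg and Lindsay, 1994]\label{prop-id}
Let $0\le\eps<1$. A Gaussian law $F$ belongs to $\mathcal N_\eps$ if and only if $R(F)\le\rho_\eps$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

The identified set for $\beta$ is therefore $\{\beta_0:R\le\rho_\eps\}$. Our first main result says how closely a sample allows us to approach it.

\begin{theorem}\label{thm-rate}
There is a universal $\eps_0>0$ with the following property. For every $\omega\in(\alpha,1)$ there are $c,C>0$, depending only on $(\alpha,\omega,k)$, such that for all $n$ and all $\eps\in[0,\eps_0]$:
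\begin{enumerate}
\item[(a)] One $\eps$-valid test has power at least $\omega$ at every Gaussian $F$ with $R(F)\ge\rho_\eps+C\Delta_n$.
\item[(b)] If $F$ is Gaussian and $R(F)\le\rho_\eps+c\Delta_n$, then $\Pi_n(F,\eps)\le\omega$. This remains true if validity is required only around Gaussian central models of the form (\ref{eq-struct})--(\ref{eq-first}).
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

To see where the rate comes from, note that outliers can add observations to a region but cannot remove them. By (\ref{eq-normal}), $P_\kappa$ touches its largest product component $\theta\gamma\otimes\gamma$ only on the line $s=t$. The evidence against $H_0$ is a shortage of observations near that line. Counting in a strip of width $b$ has bias $\eps b^2$ and noise $(nb)^{-1/2}$, and these balance at $\eps^{1/5}n^{-2/5}$.

The main difficulty is that $\mathcal N_\eps$ is not convex. A product law can avoid the strip by moving its two marginals apart. Lemma~\ref{lem-rigid} shows, by induction over scales, that any such move large enough to matter is visible in a fixed list of rectangle counts.

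Let $R_x$ be the multiple correlation of $x$ with $z$. Theorem~\ref{thm-rate} gives a quantitative counterpart of the result of Dufour (1997).

\begin{corollary}\label{cor-bounded}
Let $\eps\le\eps_0$ and $\omega\in(\alpha,1)$. There are $c,C>0$, depending only on $(\alpha,\omega,k)$, such that the following holds at Gaussian laws. If $R_x<\rho_\eps+c\Delta_n$, every $\eps$-valid confidence set is bounded with probability at most $\omega$. One $\eps$-valid confidence set is bounded with probability at least $\omega$ whenever $R_x\ge\rho_\eps+C\Delta_n$.
\end{corollary}
\begin{proof}See Appendix.\end{proof}

\begin{example}
For the three-instrument specification of Angrist and Krueger (1991), Klooster and Zhelonkin (2024) report a first-stage $F$ statistic of $30.53$ with $n=329{,}509$. This corresponds to $R_x\approx0.017$. In a Gaussian model of that strength, the identified set is unbounded once $\eps$ exceeds about $1.7\%$. This is only a calibration, since the actual instruments are discrete and the study has controls.
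\end{example}

\subsection{The Gaussian Power Envelope}\label{sec-envelope}
Define
\[
\Gamma=\int\phi(t)^{1/3}dt\approx3.196,\qquad c_*=\Big(\frac{16\sqrt2}{15\,\Gamma^{3/2}}\Big)^{1/2}\approx0.514 .
\]

\begin{theorem}\label{thm-sharp}
Let $\eps_n\to0$ and $n\eps_n^2\to\infty$. Fix $\tau>0$ and put $R_n=\rho_{\eps_n}+\tau\eps_n^{1/5}n^{-2/5}$. For Gaussian laws $F_n$ with $R(F_n)=R_n$,
\[
\Pi_n(F_n,\eps_n)\to\Phi(c_*\tau^{5/4}-c_\alpha).
\]
Moreover, there is a sequence of $\eps_n$-valid tests whose smallest power over all Gaussian $F$ with $R(F)\ge R_n$ converges to the same limit.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The envelope allows a different test for each alternative. The second statement shows that knowing the direction of the alternative gives no asymptotic advantage. Knowing that the central model is Gaussian gives little. The proof shows that this could raise $c_*$ to at most $0.653$, which would reduce the required excess over $\rho_\eps$ by less than $18\%$.

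\medskip
{\it Remark} \ Let $z$ and $e$ be independent and standard normal. The robust AR and CLR statistics are built on an estimator of the coefficient of $z$ in the regression of $e$ on $z$. Fisher consistency gives $E(\IF\,ez^\top)=I_k$ for its influence function, and taking traces gives $\sup\|\IF\|\ge k/(E\|z\|E|e|)\ge1.25\sqrt k$. The usual first-order allowance for its bias is thus at least $1.25\sqrt k\,\eps$. The threshold $\rho_\eps$ is $\eps+O(\eps^2)$ for every $k$.

\subsection{General Instrument and Error Distributions}\label{sec-general}
We now drop normality and consider shrinking neighborhoods.

\begin{assumption}\label{ass}
Under $F_n$, $e=n^{-1/2}z^\top h_n+u_n$ with $h_n\to h\ne0$. The instruments have a fixed law $\mu$ with mean zero and a finite nonsingular covariance matrix. The error $u_n$ is independent of $z$ and has density $f_n$, and $\sqrt{f_n}\to\sqrt f$ in the Sobolev space $H^1(\mathbb R)$.
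\end{assumption}

In the model (\ref{eq-struct})--(\ref{eq-first}), $h_n=\sqrt n(\beta_n-\beta_0)\pi_n$ and $u_n=u+(\beta_n-\beta_0)v$. The assumption therefore allows weak instruments with fixed alternatives, strong instruments with local alternatives, and the cases in between. The errors need not have any moments.

Let $\ell=-f'/f$ and $\Lambda(z,e)=(z^\top h)\ell(e)$. Below, expectations, $L^2$ norms and essential bounds refer to $\mu\otimes f$. For fixed $r,r'\ge0$, and with the convention $0\cdot\infty=0$, define
\begin{equation}\label{eq-S}
\mathcal S(\Lambda)=\sup\big\{E(\psi\Lambda)-r\sup\psi+r'\inf\psi:\ \|\psi\|\le1,\ E(\psi\mid z)=E(\psi\mid e)=0\big\}.
\end{equation}
The \emph{guaranteed power} of a test is the infimum over $G$ of its power at $(1-r'/\sqrt n)F_n+(r'/\sqrt n)G$. The choice $r'=0$ gives power at the central model, and $r'=r$ gives the maximin criterion of Huber (1965).

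\begin{theorem}\label{thm-local}
Under Assumption~\ref{ass}, the supremum of the guaranteed power over all $(r/\sqrt n)$-valid tests converges to $\Phi\{\mathcal S(\Lambda)-c_\alpha\}$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The two centering conditions in (\ref{eq-S}) account for the unknown marginals. They turn the classical problem of clipping a score into a transport problem. Call $q\ge0$ a \emph{coupling density} if $E(q\mid z)=E(q\mid e)=1$, and write $Q_X$ for the quantile function of $X$.

\begin{corollary}\label{cor-ot}
Under Assumption~\ref{ass} with $r>0$ and $r'=0$, the limit in Theorem~\ref{thm-local} exceeds $\alpha$ if and only if
\[
r<W:=\int_0^1Q_{z^\top h}(p)\,Q_{-\ell(e)}(p)\,dp .
\]
In that case the optimal $\psi$ is proportional to $1-q$, where $q$ minimizes $E(q\Lambda)+\lambda E(q^2)$ over coupling densities for some $\lambda>0$.
\end{corollary}
\begin{proof}See Appendix.\end{proof}

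\begin{example}
With standard normal errors, $W=\|h\|$ for standard normal instruments, and $W\approx0.80|h|$ for one instrument that is uniform on $\{-1,1\}$. In general $W\le\|\Lambda\|$ by the Cauchy--Schwarz inequality. Hence no valid test has limiting power above $\alpha$ if the classical noncentrality parameter $\|\Lambda\|^2$ is at most $n\eps^2$.
\end{example}

\subsection{An Adaptive Rank Test}\label{sec-rank}
Fix a target power $\omega\in(\alpha,1)$ and a unit vector $a\in\mathbb R^k$. With one instrument, $a$ is just the sign of $(\beta-\beta_0)\pi$ against which we test. Let $K=\lceil\log n\rceil$. Set aside a pilot sample of size $n_0=\lceil n^{1/4}\rceil$, and keep $N$ further observations, where $N$ is the largest multiple of $K$ not exceeding $n-n_0$. We identify vectors and matrices with step functions on $(0,1)$ and $(0,1)^2$.

\begin{enumerate}
\item Let $\hat Q_i$ be the pilot quantile of $a^\top z$ at $(i-1/2)/K$. For $0<j<K$, let $\hat f_j$ be the box-kernel estimate of the density of $e$ at its pilot $j/K$-quantile, with bandwidth $n_0^{-1/4}$. Put $\hat f_0=\hat f_K=0$ and $\hat\Lambda_{ij}=\hat Q_i\,K(\hat f_{j-1}-\hat f_j)$.
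\item Evaluating (\ref{eq-S}) on the unit square, find $\hat\lambda>0$ with $\mathcal S(\hat\lambda\hat\Lambda)=c_\alpha+\Phi^{-1}(\omega)$. Each evaluation is a convex program over $K\times K$ matrices. Let $\psi$ be the maximizer at $\hat\lambda$.
\item Sort the $N$ observations into $K$ equal groups by $a^\top z$, and again by $e$, breaking ties at random. Let $M$ be the resulting contingency table and $T=N^{-1/2}\sum_{ij}\psi_{ij}M_{ij}$.
\item Reject if $p(T)\le\alpha$, where, with $\eps=r/\sqrt n$,
\[
p(t)=\sum_{m=0}^N\binom Nm\eps^m(1-\eps)^{N-m}\max_{A,B}\Pr\Big\{m\max\psi+\sum_{ij}\psi_{ij}M^{A,B}_{ij}\ge t\sqrt N\Big\}.
\]
Here $A,B\in\{0,\dots,N/K\}^K$ each sum to $m$, and $M^{A,B}$ is the table of a uniformly random pairing with margins $N/K-A_i$ and $N/K-B_j$.
\end{enumerate}
If a step is undefined, the test does not reject.

\begin{proposition}\label{prop-rank}
The rank test is $(r/\sqrt n)$-valid for every $n\ge r^2$. If Assumption~\ref{ass} holds, $h$ is a positive multiple of $a$, and $\Phi\{\mathcal S(\Lambda)-c_\alpha\}\ge\omega$, then its guaranteed power is at least $\omega-o(1)$.
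\end{proposition}
\begin{proof}See Appendix.\end{proof}

In the direction $a$, the test thus reaches limiting power $\omega$ whenever any valid test can. The proof also shows that its critical value is $c_\alpha+r\max\psi+o(1)$.

\section{Conclusion}\label{sec-conc}
In this article, we studied the best power available to IV tests that keep their level under weak instruments and gross errors. At the Gaussian model we found the detection boundary for all $\eps\le\eps_0$, and the exact envelope for $n^{-1/2}\ll\eps\ll1$. For $\eps$ of order $n^{-1/2}$ we found the envelope for general distributions, and a rank test that attains it in a given direction at a chosen power. The tests were designed to establish these limits. We have not optimized $\eps_0$ or their tuning, nor studied them numerically. The exact constant for fixed $\eps$ remains open, as do extensions to control variables, heteroskedasticity and many instruments.

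\section*{Appendix}
We write $P=P_\kappa$. Constants $c,C$ are universal unless stated otherwise. Put
\[
\delta=\log\{(1-\eps)/\theta\}=\artanh R-\artanh\rho_\eps .
\]
If $\rho_\eps\le R\le1/2$, then $R-\rho_\eps\le\delta\le\frac43(R-\rho_\eps)$. Since $1-2\kappa=(1-\eps)^2\exp(-2\delta)$, we then also have $\eps/2\le\kappa\le\eps+\delta$.

\emph{Lifting.} Let $F$ be Gaussian with normal form $P$, and let $P'\ll P$ be a probability measure with $P'\ge(1-\eps)\mu\otimes\nu$ for some laws $\mu,\nu$. Then $dF'=(dP'/dP)(s,t)\,dF$ defines a law in $\mathcal N_\eps$. If $\mu$ and $\nu$ are normal, its central component is Gaussian with $z$ independent of $e$, and so has the form (\ref{eq-struct})--(\ref{eq-first}) with $\beta=\beta_0$. For upper bounds on power it therefore suffices to compare $P$ with such a $P'$.

\subsection*{Proof of Proposition \ref{prop-id}}
\begin{proof}
The condition $R\le\rho_\eps$ is equivalent to $\theta\ge1-\eps$. It is sufficient because $P\ge\theta\gamma\otimes\gamma$.

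Conversely, if $F\in\mathcal N_\eps$, then $P\ge(1-\eps)\mu\otimes\nu$, and $\mu,\nu$ have Lebesgue densities $f,g$. Since $\kappa<1/2$, (\ref{eq-normal}) gives $(1-\eps)f(s)g(t)\le\theta\phi\{(s+t)/2\}^2$. This holds everywhere once $f$ and $g$ are set to zero off their Lebesgue points. The Pr\'ekopa--Leindler inequality (Gardner, 2002) states that nonnegative functions with $f(s)g(t)\le H\{(s+t)/2\}^2$ satisfy $\int f\int g\le(\int H)^2$. Hence $1-\eps\le\theta$.
\end{proof}

\subsection*{Auxiliary Lemmas}
The first lemma constructs the least favorable null distribution.

\begin{lemma}\label{lem-lower}
Let $w\ge0$ be bounded and continuous with $\int w\,d\gamma=1$, and let $0<\delta\le\eps\le1/10$. There is a probability measure $P'\ge(1-\eps)\mu\otimes\mu$, with $\mu=\gamma$ if $w\equiv1$, such that $\chi^2(P',P)\le C_w\delta^{5/2}\kappa^{-1/2}$. If $\eps\to0$ and $\delta/\eps\to0$, then $\|dP'/dP-1\|_\infty\to0$ and
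\[
\chi^2(P',P)\le\Big\{\frac{16\sqrt2}{15}\int\phi^2w^{5/2}+o(1)\Big\}\delta^{5/2}\kappa^{-1/2}.
\]
\end{lemma}
\begin{proof}
Take densities and integrals with respect to $\gamma\otimes\gamma$, and let $p$ be the density of $P$. Put $a=\exp(\delta/2)-1$ and $d\mu=(1+aw)\,d\gamma/(1+a)$. Then $(1-\eps)\mu\otimes\mu$ has density $H=\theta\{1+aw(s)\}\{1+aw(t)\}$.

Let $X=(H-p)_+$ and $Y=(p-H)_+$, so that $\int Y=\eps+\int X$. With $\varrho=\int X/\int Y$, define
\[
p'=p+X-\varrho Y=H+(1-\varrho)Y.
\]
This is a probability density and $p'\ge H$. We have
\[
X\le\theta\{aw(s)+aw(t)+a^2w(s)w(t)-\kappa(s-t)^2/2\}_+,\qquad Y/p\le\min\{1,\kappa(s-t)^2/2\}.
\]
Substitute $t=s+\xi\sqrt{2\delta/\kappa}$. The bound on $X$ is at most $C_w\delta$ and vanishes for $|\xi|>C_w$. Hence $\int X^2/p\le C_w\delta^{5/2}\kappa^{-1/2}$ and $\varrho\le C_w(\delta/\kappa)^{3/2}$. Also $\int Y^2/p\le C\kappa^2$, so
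\[
\chi^2(P',P)=\int X^2/p+\varrho^2\int Y^2/p=\int X^2/p+O(\delta^3/\kappa).
\]
In the limit, the bound on $X/\delta$ converges to $\{w(s)-\xi^2\}_+$, and $\int\{w-\xi^2\}_+^2d\xi=\frac{16}{15}w^{5/2}$. Dominated convergence gives the stated constant. Finally, $|p'/p-1|\le C_w\delta+\varrho\to0$.
\end{proof}

\paragraph{Partitions.} Fix a level $m\ge0$. For $0\le l<m$, \emph{shell} $l$ is the set $\{t:4^{-l-1}<2\Phi(-|t|)\le4^{-l}\}$, and shell $m$ is $\{t:2\Phi(-|t|)\le4^{-m}\}$. Split the left and the right half of shell $l$ each into $2^{m-l}$ intervals of equal $\gamma$-mass, called \emph{blocks}. Split each block into $L_l$ intervals of equal mass, called \emph{cells}, where $L_l$ is the largest power of two not exceeding $1+\min(l,m-l)$. We write $I$ for blocks, $i$ for cells, and $\gamma_i=\gamma(i)$.

A block in shell $l$ has mass between $\frac382^{-m-l}$ and $\frac122^{-m-l}$. There are at most $8\cdot2^m$ cells, each of mass at least $\frac384^{-m}$. The cells of level $m$ refine those of level $m-1$, and each has at least $1/6$ of the mass of its parent.

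For intervals $J,J'$ let $\chi(J,J')=P(J\times J')/\{\theta\gamma(J)\gamma(J')\}$, the conditional $\gamma\otimes\gamma$-mean of $\exp\{\kappa(s-t)^2/2\}$. Put $\eta_l=2^{l-m}/(l+1)$. Suppose that $\kappa\le1/4$ and that $J,J'$ are cells or blocks lying in the same or adjacent blocks, one of them in shell $l$. Then
\begin{equation}\label{eq-chi}
0\le\chi(J,J')-1\le C\kappa2^{l-m}\eta_l,\qquad\text{and also}\qquad\sum_i\gamma_i\{\chi(i,i)-1\}\le C\kappa4^{-m}.
\end{equation}
Indeed, Mills' ratio gives $\phi\ge c4^{-l}\sqrt{l+1}$ on shell $l<m$. Its blocks therefore have length at most $C2^{l-m}/\sqrt{l+1}$, and its cells are shorter by a factor $L_l$. In shell $m$, the overshoot beyond the endpoint $t_m$ exceeds $x$ with conditional probability at most $\exp(-t_mx-x^2/2)$, and $1+t_m\ge c\sqrt{m+1}$. This proves the first bound, with an extra factor $L_l^{-2}$ when $J=J'$ is a cell. The second follows because $\sum_lL_l^{-2}\le C$.

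\paragraph{A seminorm.} For a signed measure $Z$, put $\xi(J,J')=Z(J\times J')/\{\theta\gamma(J)\gamma(J')\}$. Let $\bar\xi(I)$ be the average of $\xi(i,i)$ over the cells of $I$, and let $I_0$ be the first block to the right of the origin. Define $[Z]_m$ as the smallest $\lambda$ for which the following hold at level $m$.
\begin{enumerate}
\item[(i)] $|\sum_i\gamma_i\xi(i,i)|\le\lambda4^{-m}$.
\item[(ii)] For each cell $i$ of a block $I$ in shell $l$, the numbers $|\xi(i,i)|$, $|\xi(i,I)|$ and $|\xi(I,i)|$ are at most $\lambda\eta_l$.
\item[(iii)] For each run $I_0,I_1,\dots,I_p$ of consecutive blocks, going left or right and ending in shell $l$, the three sums $\sum_{j<p}\xi(I_{j+1},I_j)$, $\sum_{j<p}\xi(I_j,I_{j+1})$ and $\sum_{j<p}\bar\xi(I_j)$ are at most $\lambda\eta_l$ in absolute value.
\end{enumerate}
Let $\|Z\|_m=\max_{m'\le m}[Z]_{m'}$. For an empirical measure $\hat P$, define the event
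\[
\mathcal E(m,\lambda)=\{\|\hat P-P\|_m\le\lambda/2\}.
\]

\begin{lemma}\label{lem-noise}
Let $0<\kappa\le\lambda\le1/4$, and let $\hat P$ be based on $n$ independent draws from $P'$. If $P'=P$, then $\mathcal E(m,\lambda)$ fails with probability at most $C32^m/(n\lambda^2)$. If $\|P'-P\|_m>\lambda$, it holds with probability at most $C32^m/(n\lambda^2)$.
\end{lemma}
\begin{proof}
Suppose first that $P'(B)\le4P(B)$ for every rectangle $B$ that appears in (i)--(iii) at a level up to $m$. Take $Z=\hat P-P'$ and consider level $m$.

The sum in (i) has variance at most $C2^m/n$. In (ii), shell $l$ has at most $2^{m-l+1}(l+1)$ cells, and each term has variance at most $C(l+1)^24^{m+l}/n$.

For a given direction, each of the three sums in (iii) has the form $\int_{B_p}H\,dZ$, with a fixed function $H$ and increasing sets $B_p$. By symmetrization and Doob's inequality, its squared maximum over runs ending in shell $l$ has expectation at most
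\[
\frac{16}n\max_p\int_{B_p}H^2dP'\le\frac Cn\sum_{l'\le l}2^{m-l'}(l'+1)4^{m+l'}\le\frac Cn(l+1)8^m2^l.
\]
Dividing by the squared tolerances and summing gives
\[
E[Z]_m^2\le\frac{C32^m}n\sum_l(l+1)^52^{-l}.
\]
Summing over levels gives $E\|\hat P-P'\|_m^2\le C32^m/n$. Both claims follow from Markov's inequality.

Now suppose that $P'(B)>4P(B)$ for one of the rectangles. On $\mathcal E(m,\lambda)$, every individual term $\xi$ of $\hat P-P$ is at most $\lambda$ in absolute value, so $\hat P(B)\le2P(B)<P'(B)/2$. By Chebyshev's inequality, this has probability at most $4/\{nP'(B)\}\le C16^m/n$.
\end{proof}

The next lemma is the key step. It says that a large product component of a law close to $P$ must itself be close to $\gamma\otimes\gamma$.

\begin{lemma}\label{lem-rigid}
There is a universal $\lambda_0\in(0,1/4]$ such that the following holds. Let $\kappa\le\lambda\le\lambda_0$, and let $P',\mu,\nu$ be probability measures with $P'\ge\theta\mu\otimes\nu$ and $\|P'-P\|_m\le\lambda$. Put $f_J=\mu(J)/\gamma(J)$ and $g_J=\nu(J)/\gamma(J)$. Then the cells of level $m$ satisfy $|f_i-1|,|g_i-1|\le C\lambda$, and
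\[
V_m:=\sum_i\gamma_i\{(f_i-1)^2+(g_i-1)^2\}\le C\lambda^24^{-m}.
\]
\end{lemma}
\begin{proof}
Let $\xi$ refer to $Z=P'-P$. By hypothesis,
\begin{equation}\label{eq-dom}
f_Jg_{J'}\le\chi(J,J')+\xi(J,J').
\end{equation}
Define the diagonal slack $D_i=\chi(i,i)+\xi(i,i)-f_ig_i\ge0$ and $S_m=\sum_i\gamma_iD_i$.

\emph{Step 1: small slack forces $f$ and $g$ to be nearly constant.} Suppose that $S_m\le\zeta4^{-m}$, where $\zeta\ge\lambda$ is below a small universal constant. We show that $|f_i-1|,|g_i-1|\le C\zeta$ and $V_m\le C\zeta^24^{-m}$.

We have $D_i\le3\zeta$ and $|\xi(i,i)|\le\zeta$, so $f_ig_i\ge1+\xi(i,i)-D_i\ge1/2$. Put $A_i=\log f_i$ and $B_i=\log g_i$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
\begin{equation}\label{eq-diag}
A_i+B_i\ge\xi(i,i)-2\xi(i,i)^2-2D_i.
\end{equation}
Let bars denote averages over the cells of a block. For adjacent blocks $I,I'$, Jensen's inequality and (\ref{eq-dom}) give
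\[
\bar A(I')+\bar B(I)\le\log(f_{I'}g_I)\le\chi(I',I)-1+\xi(I',I).
\]
Subtract the average of (\ref{eq-diag}) over $I$. If $I$ is in shell $l$, then (\ref{eq-chi}) and (ii) yield
\begin{equation}\label{eq-step}
\bar A(I')-\bar A(I)\le\xi(I',I)-\bar\xi(I)+C\zeta2^{l-m}\eta_l+2\bar D(I).
\end{equation}
The same inequality holds with $I'$ replaced by a cell $i\subset I$ and $\bar A(I')$ by $A_i$.

Let $\sigma_l$ be the part of $S_m$ that comes from shell $l$, and put
\[
E_l=\zeta\eta_l+\sum_{l'\le l}2^{m+l'}\sigma_{l'}.
\]
Sum (\ref{eq-step}) along the run from $I_0$ to the block containing a cell $i$ of shell $l$, and take one more step to $i$. The run meets at most $2^{m-l'}+1$ blocks of shell $l'$, and $\sum_{l'\le l}\eta_{l'}\le C\eta_l$. Using (ii) and (iii), we obtain $A_i-\bar A(I_0)\le CE_l$. By symmetry, $B_i-\bar B(I_0)\le CE_l$.

By (\ref{eq-dom}), $\bar A(I_0)+\bar B(I_0)\le C\zeta\eta_0\le CE_l$. Together with (\ref{eq-diag}), this turns each upper bound into a lower bound for the other variable. Hence
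\[
|A_i-\bar A(I_0)|+|B_i-\bar B(I_0)|\le C(E_l+D_i)\le C\zeta.
\]
Furthermore,
\[
\sum_l4^{-l}E_l^2\le C\zeta^24^{-m}+2\cdot4^m\Big(\sum_l\sum_{l'\le l}2^{l'-l}\sigma_{l'}\Big)^2\le C\zeta^24^{-m},\qquad\sum_i\gamma_iD_i^2\le3\zeta^24^{-m}.
\]
Since $\sum_i\gamma_if_i=1$, it follows that $|\bar A(I_0)|\le C\zeta$ and $|f_i-1|\le C\zeta$, and that
\[
\sum_i\gamma_i(f_i-1)^2\le\sum_i\gamma_i\{f_i-\exp\bar A(I_0)\}^2\le C\zeta^24^{-m}.
\]
The same holds for $g$.

\emph{Step 2: induction over levels.} Since $\sum_i\gamma_if_ig_i=1+\sum_i\gamma_i(f_i-1)(g_i-1)\ge1-V_m/2$, (\ref{eq-chi}) and (i) give
\begin{equation}\label{eq-slack}
S_m\le C_1\lambda4^{-m}+V_m/2,
\end{equation}
where we may take $C_1\ge4$. Also, $S_m=\sum_iG(i\times i)/(\theta\gamma_i)$ for the nonnegative measure $G=P'-\theta\mu\otimes\nu$, which has mass $1-\theta$. Hence $S_0\le2(1-\theta)/\theta\le C_1\lambda$ and $S_j\le6S_{j-1}$ for $j\ge1$.

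Let $C_2=C_1+1$, and suppose that $S_{j-1}\le C_2\lambda4^{-(j-1)}$ for some $j\le m$. Then $S_j\le24C_2\lambda4^{-j}$. Step~1 at level $j$ gives $V_j\le C\lambda^24^{-j}$, which is at most $2\lambda4^{-j}$ if $\lambda_0$ is small. By (\ref{eq-slack}) at level $j$, $S_j\le C_2\lambda4^{-j}$. This bound therefore holds at level $m$, and Step~1 completes the proof.
\end{proof}

\begin{lemma}\label{lem-pilot}
Fix $\rho\in(0,1/2]$ and let $\kappa=\rho/(1+\rho)$. From a pilot sample of size $n_0$ one can construct a randomized function $s$ of $z$ and a function $t$ of $e$ with the following properties, given the pilot. Under any law in $\mathcal N_\eps$, the law of $(s,t)$ dominates $(1-\eps)\mu\otimes\nu$ for some laws $\mu,\nu$. Under a Gaussian $F$ with $R(F)\ge\rho$, it is normal, with mean and covariance within $O_p(n_0^{-1/2})$ of those of $P_\kappa$, uniformly in $F$ and $\rho$.
\end{lemma}
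\begin{proof}
Let $\hat R$ be the pilot multiple correlation. Let $t'$ be $e$ and let $s''$ be minus the fitted value from the pilot regression of $e$ on $z$ and a constant, each standardized to pilot mean zero and variance one. If this is undefined, set both to zero. Put $\varsigma=\min(1,\rho/\hat R)$ and $s'=\varsigma s''+\sqrt{1-\varsigma^2}\,Z_0$, with a fresh standard normal $Z_0$ for each observation. Multiply $s'$ and $t'$ by the marginal standard deviation of $P_\kappa$ to obtain $s$ and $t$.

The first claim is immediate. For the second, affine equivariance lets us assume that $z$ and $e$ are standardized. The pilot moments then have errors $O_p(n_0^{-1/2})$, and the coefficients of $s''$ and $t'$ are $O_p(1)$. Up to $O_p(n_0^{-1/2})$, the pair $(s',t')$ thus has mean zero, unit variances and correlation $-\min(\hat R,\rho)$. Finally, $\hat R\ge\rho-O_p(n_0^{-1/2})$.
\end{proof}

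\subsection*{Proof of Theorem \ref{thm-rate}}
\begin{proof}
Choose $\eps_0\le1/10$ with $\rho_{\eps_0}\le\lambda_0/2$.

(a) We will choose a small $c_0$ and then a large $C'$, both depending on $(\alpha,\omega,k)$, and put $C=2C'/\lambda_0$. If $C'\Delta_n>\lambda_0/2$, the claim is vacuous. So assume the opposite, which forces $n$ to be large. Let $\kappa,\theta,\delta$ correspond to $\rho=\rho_\eps+C'\Delta_n\le\lambda_0$.

Let $m$ be the largest integer with $32^m\le c_0n\kappa^2$. It is nonnegative for large $C'$, since $\kappa\ge C'n^{-1/2}/2$. Use half of the sample as the pilot in Lemma~\ref{lem-pilot}, and reject if the other half satisfies $\mathcal E(m,\kappa)$.

Under the null, given the pilot, $(s,t)$ has a law $P'\ge\theta\exp(\delta)\,\mu\otimes\nu$. Suppose that $\|P'-P\|_m\le\kappa$. By (\ref{eq-chi}) and (i),
\[
\exp(\delta)(1-V_m/2)\le\exp(\delta)\sum_i\gamma_if_ig_i\le1+C_1\kappa4^{-m}.
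\]
Lemma~\ref{lem-rigid} then gives $\delta\le C_3\kappa4^{-m}$ for a universal $C_3$. On the other hand, $\kappa\le\eps+\delta$ and $\delta\ge C'\Delta_n$, so
\[
\kappa4^{-m}\le4c_0^{-2/5}\kappa^{1/5}n^{-2/5}\le4c_0^{-2/5}\{(C')^{-1}+(C')^{-4/5}\}\,\delta.
\]
This is a contradiction for large $C'$. Hence $\|P'-P\|_m>\kappa$. By Lemma~\ref{lem-noise}, the rejection probability is $O(c_0)$, which is at most $\alpha$ for small $c_0$.

Under the alternative, let $\tilde P$ be the law of $(s,t)$ given the pilot. With probability at least $(1+\omega)/2$, its parameters are within $B/\sqrt n$ of those of $P$, where $B=B(\omega,k)$. In that case the likelihood ratio of the second half-sample has second moment at most $B'=B'(\omega,k)$ under $P$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem-noise}, the test accepts with probability $O(\sqrt{B'c_0})$. This is at most $(1-\omega)/2$ for small $c_0$.

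(b) If $R\le\rho_\eps$, take $P'=P$. Otherwise, if $\eps\le n^{-1/2}$, then $\Delta_n\le2n^{-1/2}$. Take $P'=P_{\kappa'}$ with $\kappa'=\rho_\eps/(1+\rho_\eps)$, for which $n\chi^2(P',P)=O(c^2)$. If $\eps>n^{-1/2}$, then $\delta\le3c\,\eps^{1/5}n^{-2/5}\le\eps$ for small $c$. Lemma~\ref{lem-lower} with $w\equiv1$ gives $n\chi^2(P',P)=O(c^{5/2})$.

In each case $P'\ge(1-\eps)\gamma\otimes\gamma$. By lifting, the power is at most $\alpha+[\exp\{n\chi^2(P',P)\}-1]^{1/2}$, which is at most $\omega$ for small $c$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor-bounded}}
\begin{proof}
We have $R\to R_x$ as $|\beta_0|\to\infty$. A bounded set excludes all large integers $\beta_0$, so the first claim follows from Theorem~\ref{thm-rate}(b) and Fatou's lemma.

For the second, invert the test of Theorem~\ref{thm-rate}(a) with power $(1+\omega)/2$, using the same randomization for every $\beta_0$. The test is invariant to positive rescaling of $e$, and depends on the pairs $(s,t)$ only through the cells that contain them. As $\beta_0\to\pm\infty$, these pairs converge to those computed with $e=\mp x$, which almost surely avoid the cell boundaries. The set is therefore bounded if both limiting tests reject. This has probability at least $\omega$.
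\end{proof}

\subsection*{Proof of Theorem \ref{thm-sharp}}
We need a coupling that is concentrated near the diagonal.

\begin{lemma}\label{lem-coupling}
Let $b\to0$ and $2^{-m}=o(b)$. There are densities $q$ with respect to $\gamma\otimes\gamma$, with both marginals equal to $\gamma$ and constant on products of level-$m$ cells, such that
\[
b\|q\|^2\to\frac{3\Gamma}5,\qquad E_q(s-t)^2\le\Big\{\frac\Gamma5+o(1)\Big\}b^2,\qquad E_q\big[\exp\{(s-t)^2/100\}-1\big]=O(b^2).
\]
\end{lemma}
\begin{proof}
Fix $\zeta\in(0,1]$. Let $J_j=[j\zeta,(j+1)\zeta)$, $\phi_j=\gamma(J_j)/\zeta$ and $b_j=b\phi_j^{-1/3}$. The intervals with $b_j>\zeta$ form two half-lines of total mass $O_\zeta(b^3)$.

Draw $s^0$ from $\gamma$. If it falls in one of the half-lines, draw $t^0$ independently from $\gamma$ restricted to that half-line. Otherwise, map its interval $J_j$ increasingly onto $[0,\zeta]$ so that $\gamma$ becomes uniform. Add a step with density $3(1-x^2/b_j^2)_+/(4b_j)$, reflect at the endpoints, and map back to obtain $t^0$. The reflected kernel is symmetric, so $t^0$ has law $\gamma$. Let $q^0$ be the density of $(s^0,t^0)$.

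Each half-line contributes $1$ to $\|q^0\|^2$. The interval $J_j$ contributes at most $C\zeta/b_j$, and asymptotically $3\zeta/(5b_j)$. It contributes at most $\zeta\phi_j(\phi_j/\inf_{J_j}\phi)^2b_j^2/5$ to $E(s^0-t^0)^2$. By dominated convergence,
\[
b\|q^0\|^2\to\frac35\sum_j\zeta\phi_j^{1/3},\qquad\limsup\frac{E(s^0-t^0)^2}{b^2}\le\frac15\sum_j\zeta\phi_j^{1/3}\Big(\frac{\phi_j}{\inf_{J_j}\phi}\Big)^2.
\]
Both sums tend to $\Gamma$ as $\zeta\to0$.

Now redraw $s^0$ and $t^0$ independently from $\gamma$ within their cells, and call the results $s$ and $t$. Their density $q$ is the average of $q^0$ over products of cells. Averaging does not increase the norm. It does not lower the limit of $b\|q\|^2$ either, because on compact sets the cells have length $o(b)$, while $q^0$ varies on the scale $b$ within each $J_j\times J_j$.

By (\ref{eq-chi}) with $\kappa=1/4$, $E[\exp\{(s-s^0)^2/8\}-1]\le C4^{-m}=o(b^2)$, and likewise for $t$. Write $s-t=(s-s^0)+(s^0-t^0)+(t^0-t)$. Minkowski's inequality transfers the second-moment bound to $q$. Convexity gives the exponential bound, with a limiting constant that does not depend on $\zeta$. Finally, let $\zeta\to0$ sufficiently slowly.
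\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
Let $\kappa,\theta,\delta$ correspond to $R_n$. Then $\kappa\sim\eps_n$, $\delta/\eps_n\to0$ and $n\delta^{5/2}\kappa^{-1/2}\to\tau^{5/2}$.

\emph{Upper bound.} Take $P'$ from Lemma~\ref{lem-lower}, and pass to a subsequence along which $n\chi^2(P',P)\to v$. Since $dP'/dP\to1$ uniformly, the log-likelihood ratio of the sample is asymptotically normal with variance $v$ and means $\pm v/2$. By the Neyman--Pearson lemma, the limiting power is at most $\Phi(\sqrt v-c_\alpha)$.

Let $w$ be proportional to $\min(\phi^{-2/3},j)$ and let $j\to\infty$. Then $\int\phi^2w^{5/2}\to\Gamma^{-3/2}$, which gives the bound $\Phi(c_*\tau^{5/4}-c_\alpha)$. The choice $w\equiv1$ gives the constant $0.653$ quoted for Gaussian central models.

\emph{The test.} Suppose first that the normal form is known. Put
\[
b^2=\frac{2\delta}{\Gamma\kappa},\qquad\sigma^2=\frac{3\Gamma}{5b},\qquad\lambda=\sqrt\kappa,
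\]
and choose $m$ with $2^{-m}\asymp b\kappa^{1/10}$. Then $b^5\asymp(n\kappa^2)^{-1}$, and
\begin{equation}\label{eq-orders}
\frac{32^m}{n\lambda^2}\to0,\qquad\lambda^24^{-m}=o(\delta),\qquad4^m\delta\to0,\qquad4^m=o(\sigma\sqrt n),\qquad\frac{4\delta\sqrt n}{5\sigma}\to c_*\tau^{5/4}.
\end{equation}
Take $q$ from Lemma~\ref{lem-coupling}, and note that $0\le q\le1/\min_i\gamma_i\le3\cdot4^m$. Reject if $\mathcal E(m,\lambda)$ holds and
\[
\int q\,d\hat P<1-\eps_n-c_\alpha\sigma/\sqrt n.
\]

\emph{Size.} Consider any sequence of laws $P'=(1-\eps_n)\mu\otimes\nu+\eps_nG$. If $\|P'-P\|_m>\lambda$, the rejection probability tends to zero by Lemma~\ref{lem-noise}. Otherwise Lemma~\ref{lem-rigid} applies. Let $X$ equal $q(s,t)$ for an observation drawn from $\mu\otimes\nu$ and zero for an outlier, so that $X\le q(s,t)$. Since the marginals of $q$ are $\gamma$,
\[
EX=(1-\eps_n)\big[1+E_q\{(f-1)(g-1)\}\big]\ge1-\eps_n-V_m/2=1-\eps_n-o(\sigma/\sqrt n).
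\]
Also $EX^2\le(1+C\lambda)^2\|q\|^2\sim\sigma^2$. By (\ref{eq-orders}), Lindeberg's condition holds on the scale $\sigma\sqrt n$. As $c_\alpha>0$, the rejection probability is at most $\alpha+o(1)$, uniformly over the null.

\emph{Power.} The two moment bounds in Lemma~\ref{lem-coupling} give
\[
\int q\,dP=\theta E_q\exp\{\kappa(s-t)^2/2\}\le\theta\{1+\delta/5+o(\delta)\}.
\]
Moreover, $0\le\int q^2dP-\theta\|q\|^2\le\max q\,(\int q\,dP-\theta)\to0$, so the variance of $q$ under $P$ is asymptotic to $\sigma^2$. Since $1-\eps_n=\theta\exp(\delta)$, Lindeberg's theorem, Lemma~\ref{lem-noise} and (\ref{eq-orders}) give limiting power at least $\Phi(c_*\tau^{5/4}-c_\alpha)$.

\emph{Unknown normal form.} Apply Lemma~\ref{lem-pilot} with $\rho=R_n$ to a fixed fraction $\upsilon$ of the sample, and run the test on the rest, using its sample size in the critical value. The size bound is unaffected.

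Normal laws with parameters within $O(n^{-1/2})$ of those of $P$ give contiguous sequences, so $\mathcal E(m,\lambda)$ still has probability tending to one. Their scores are quadratic polynomials with bounded coefficients. We have $\int q\,(1+s^2+t^2)\,dP=O(1)$, because $q$ has standard normal marginals, while $\sigma\to\infty$. The scores are thus asymptotically uncorrelated with $q/\sigma$, and Le Cam's third lemma shows that the limit law of the statistic is unchanged.

The power is therefore at least $\Phi(\sqrt{1-\upsilon}\,c_*\tau^{5/4}-c_\alpha)-o(1)$, uniformly over $R(F)\ge R_n$. Let $\upsilon\to0$ sufficiently slowly. Finally, if $\alpha_n$ is the size of the test, multiply the test by $\min(1,\alpha/\alpha_n)\to1$. This makes it $\eps_n$-valid for every $n$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop-rank}}
\begin{proof}
\emph{Validity.} Break ties with independent uniform variables. Condition on the pilot, on the indices and values of the $m$ outliers, and on the two unordered marginal samples of the clean observations, including their tie-breakers. Under the null, the clean observations are paired uniformly at random. Their table is therefore distributed as some $M^{A,B}$. Each outlier adds at most $\max\psi$ to $\sqrt NT$. Hence $\Pr(T\ge t)\le p(t)$ for all $t$, given the pilot, which proves validity.

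\emph{Critical value.} The matrix $\psi$ has zero row and column sums and unit norm, so $|\psi_{ij}|\le K$. Let $m\le\sqrt n\log n$. Uniformly in $A$ and $B$, the sum $\sum_{ij}\psi_{ij}M^{A,B}_{ij}$ has mean $\sum_{ij}\psi_{ij}A_iB_j/(N-m)=o(\sqrt N)$ and variance $N\{1+o(1)\}$.

Bolthausen (1984) shows that a permutation sum of a doubly centered $N'\times N'$ array $(x_{ij})$, scaled to variance one, is within $C\sum|x_{ij}|^3/N'$ of the standard normal law in Kolmogorov distance. Here this is $O(K/\sqrt N)$. A binomial $m$ satisfies $m/\sqrt N=r+O_p(n^{-1/4})$. Thus, uniformly in $t$ and $\psi$,
\begin{equation}\label{eq-pval}
p(t)=1-\Phi(t-r\max\psi)+o(1).
\end{equation}

\emph{Rank scale.} Let $P_n=\mu\otimes f_n$. Assumption~\ref{ass} and the continuity of translation in $L^2$ give
\begin{equation}\label{eq-dqm}
\sqrt n\big\{\sqrt{f_n}(e-n^{-1/2}z^\top h_n)-\sqrt{f_n}(e)\big\}\to\tfrac12\Lambda\sqrt f\quad\text{in }L^2(\mu\otimes de).
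\end{equation}
The samples of $(z,e)$ under $F_n$ and $P_n$ are therefore contiguous, with the usual normal expansion of the log-likelihood ratio (van der Vaart and Wellner, 1996, Section 3.10).

Let $U$ and $V$ be the probability integral transforms of $a^\top z$ and $e$ under $P_n$, randomized by the tie-breakers. Let $Q=Q_{a^\top z}$, and write $-f_n'/f_n=\tilde\ell_n(V)$. Define $\tilde\ell$ from $f$ in the same way. The primitive of $-\tilde\ell_n$ is $f_n$ evaluated at its quantile function. These primitives converge almost everywhere, and the Fisher informations converge. Hence $\tilde\ell_n\to\tilde\ell$ in $L^2(0,1)$.

Put $\Lambda_a=Q\otimes\tilde\ell$ and $h=\lambda a$. Under the limit law, taking conditional expectations given $(U,V)$, or given $(z,e)$, preserves double centering and the inner product with $\Lambda$, and it shrinks norms and ranges. So $\mathcal S(\Lambda)=\mathcal S(\lambda\Lambda_a)$, the latter computed on the unit square. For the same reason, the maximizer in Step~2 can be taken to be a matrix.

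\emph{Pilot.} With probability tending to one the pilot has no outliers. Its law is within $o(1)$ of $P_n^{n_0}$ in total variation. With probability tending to one, every $\hat Q_i$ is a value of $Q$ in the middle half of the $i$th interval. Since $Q$ is monotone and square integrable, $\hat Q\to Q$ in $L^2$, in probability.

By the Cauchy--Schwarz inequality, $|f_n(x)-f_n(x')|^2\le\|\tilde\ell_n\|^2|\int_x^{x'}f_n|$, and $f_n\le\|\tilde\ell_n\|$. With the Dvoretzky--Kiefer--Wolfowitz inequality, this shows that $\hat f_j$ is within $O_p(n_0^{-1/8})$ of the value of $f_n$ at its $j/K$-quantile, uniformly in $j$. Hence $K(\hat f_{j-1}-\hat f_j)$ is uniformly close to the average of $\tilde\ell_n$ over the $j$th interval, and $\|\hat\Lambda-\Lambda_a\|\to0$ in probability.

The functional $\mathcal S$ is convex and $1$-Lipschitz, with $\mathcal S(0)=0$ and $\mathcal S(t\Lambda_a)\to\infty$ as $t\to\infty$. So $\hat\lambda$ converges in probability to the unique positive root $\lambda_*$ of $\mathcal S(\lambda_*\Lambda_a)=c_\alpha+\Phi^{-1}(\omega)$. By hypothesis $\lambda\ge\lambda_*$. Since $\langle\psi,\hat\Lambda\rangle>0$,
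\begin{equation}\label{eq-value}
\lambda\langle\psi,\Lambda_a\rangle-r\max\psi+r'\min\psi\ge c_\alpha+\Phi^{-1}(\omega)-o_p(1).
\end{equation}

\emph{Power.} Condition on the pilot and on the $m'$ outliers, where $m'/\sqrt N=r'+O_p(n^{-1/4})$. First let the clean observations follow $P_n$. On the scale of $(U,V)$, the group boundaries are within $O_p(n^{-1/2})$ of the points $i/K$, whatever the values of the outliers.

Because $\psi$ is doubly centered, moving the boundaries changes its Lebesgue integral by only $O_p(K^3/n)$. By the standard oscillation bound for the empirical process on rectangles, it changes the centered and normalized sum by $O_p(K^3n^{-1/4}\log n)$. Therefore
\[
T\ge N^{-1/2}\sum_{\text{clean }i}\psi(U_i,V_i)+r'\min\psi-o_p(1).
\]
By contiguity, this also holds when the clean observations follow $F_n$. By Le Cam's third lemma, the first term minus $\lambda\langle\psi,\Lambda_a\rangle$ is then asymptotically standard normal. Combining this with (\ref{eq-pval}) and (\ref{eq-value}) gives power at least $\omega-o(1)$, uniformly in $G$.
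\end{proof}

\subsection*{Proof of Theorem \ref{thm-local}}
\begin{proof}
If $\mathcal S(\Lambda)>0$, the limit is attained by Proposition~\ref{prop-rank} with $a=h/\|h\|$. Otherwise it is attained by the constant test $\alpha$.

For the upper bound, let $g,g'$ be bounded probability densities with respect to $\mu\otimes f$, and let $A(z),B(e)$ be bounded with mean zero. As the null law of $(z,e)$, take the product law proportional to $(1+A/\sqrt n)(1+B/\sqrt n)P_n$, contaminated in proportion $r/\sqrt n$ by the law proportional to $gP_n$. As the alternative, contaminate $F_n$ in proportion $r'/\sqrt n$ by a law whose $(z,e)$-marginal is proportional to $g'P_n$. Give $x$ the same conditional law given $(z,e)$ under the null as under the alternative.

In the sense of (\ref{eq-dqm}), the two sequences have scores $A+B+r(g-1)$ and $\Lambda+r'(g'-1)$. For the second, note that the set where the density of $(z,e)$ under $F_n$ is less than a quarter of that under $P_n$ has $P_n$-probability $O(1/n)$ and contributes $o(1)$. Dominated convergence applies on its complement.

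By local asymptotic normality and the Neyman--Pearson lemma, the limiting guaranteed power is at most $\Phi\{\operatorname{dist}(\Lambda,\mathcal K)-c_\alpha\}$, where $\mathcal K$ is the convex set of all functions $A+B+r(g-1)-r'(g'-1)$. In a Hilbert space,
\[
\operatorname{dist}(\Lambda,\mathcal K)=\max_{\|\psi\|\le1}\Big\{E(\psi\Lambda)-\sup_{H\in\mathcal K}E(\psi H)\Big\}.
\]
Since $\Lambda$ and all $H$ have mean zero, we may take $E\psi=0$. The inner supremum is infinite unless $E(\psi\mid z)=E(\psi\mid e)=0$, and then it equals $r\sup\psi-r'\inf\psi$. The distance is thus $\mathcal S(\Lambda)$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor-ot}}
\begin{proof}
A nonzero doubly centered $\psi$ with finite supremum equals $(1-q)\sup\psi$ for a coupling density $q$. Conversely, for each square integrable coupling density $q$, the function $1-q$ is doubly centered and at most one. Hence
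\[
\mathcal S(\Lambda)=\sup_{q\ne1}\frac{\{-E(q\Lambda)-r\}_+}{\|q-1\|}.
\]
By the rearrangement inequality, the largest mean of $-\Lambda$ over all couplings of $\mu$ and $f$ is $W$. Averaging over fine product partitions approximates this value by couplings with bounded densities. So $\mathcal S(\Lambda)>0$ if and only if $r<W$.

In that case the optimal $q_*$ minimizes $E(q\Lambda)+\mathcal S(\Lambda)\|q-1\|$. Put $x_*=\|q_*-1\|$. We have $x\le x^2/(2x_*)+x_*/2$, with equality at $x=x_*$, and $\|q-1\|^2=E(q^2)-1$. Hence $q_*$ also minimizes $E(q\Lambda)+\lambda E(q^2)$ with $\lambda=\mathcal S(\Lambda)/(2x_*)$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20, 46--63.

Andrews, D. W. K. and Marmer, V. (2008). Exactly distribution-free inference in instrumental variables regression with possibly weak instruments. \emph{J. Econometrics} 142, 183--200.

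Andrews, D. W. K., Moreira, M. J. and Stock, J. H. (2006). Optimal two-sided invariant similar tests for instrumental variables regression. \emph{Econometrica} 74, 715--752.

Andrews, D. W. K. and Soares, G. (2007). Rank tests for instrumental variables regression with weak instruments. \emph{Econometric Theory} 23, 1033--1082.

Angrist, J. D. and Krueger, A. B. (1991). Does compulsory school attendance affect schooling and earnings? \emph{Quart. J. Econ.} 106, 979--1014.

Blondel, M., Seguy, V. and Rolet, A. (2018). Smooth and sparse optimal transport. \emph{AISTATS}.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2012). Optimal inference for instrumental variables regression with non-Gaussian errors. \emph{J. Econometrics} 167, 1--15.

Diakonikolas, I., Gao, C., Kane, D. M. and Luo, Y. (2026). Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.

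Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65, 1365--1387.

Eckstein, S. and Nutz, M. (2024). Convergence rates for regularized optimal transport via quantization. \emph{Math. Oper. Res.} 49.

Gardner, R. J. (2002). The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc.} 39, 355--405.

Garriz-Molina, A., Gonz\'alez-Sanz, A. and Mordant, G. (2024). Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation. arXiv:2407.21528.

H\'ajek, J. (1962). Asymptotically most powerful rank-order tests. \emph{Ann. Math. Statist.} 33, 1124--1147.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley.

Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.

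Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.

Klooster, J. and Zhelonkin, M. (2024). Resistant inference in instrumental variable models. arXiv:2403.16844.

Luo, Y. and Gao, C. (2026). Adaptive robust confidence intervals. \emph{Ann. Statist.} 54, 1128--1152.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.

Rieder, H. (1978). A robust asymptotic testing model. \emph{Ann. Statist.} 6, 1080--1094.

Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.

Rudas, T., Clogg, C. C. and Lindsay, B. G. (1994). A new index of fit based on mixture methods for the analysis of contingency tables. \emph{J. R. Statist. Soc. B} 56, 623--639.

Schrab, A. and Kim, I. (2025). Robust kernel hypothesis testing under data corruption. \emph{AISTATS}. arXiv:2405.19912.

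Shen, L. Z. (1995). On optimal B-robust influence functions in semiparametric models. \emph{Ann. Statist.} 23, 968--989.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Young, A. (2022). Consistency without inference: Instrumental variables in practical application. \emph{European Econ. Rev.} 147, 104112.
\par}
\end{document}
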